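\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}

\title{Sharp thresholds for exact recovery of multiple change points\\ in Gaussian functional data with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when all changes in the mean of $T$ independent Gaussian curves can be located without error, if their common covariance is completely unknown and up to $M$ changes occur with no restriction on spacing. Jumps are measured in the Mahalanobis norm, regularized to $K$ effective dimensions. If $K+M\ge T$, no jump size suffices, and for $K$-dimensional data this boundary is exact. If $K+M\le(1-\eta)T$ for a fixed $\eta>0$, $2\le M=T^{\theta+o(1)}$ and $K/\log T\to\infty$, the minimax threshold for the squared jumps is asymptotically
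\[
\max\{2+2\sqrt\theta,\ 8\sqrt\theta\}\,\sqrt{\frac{K(T-M)}{T-M-K}\,\log T}.
\]
For $K$-dimensional data we also find the sharp threshold when $K=O(\log T)$. For $\theta<1$ and between $M/2$ and $M$ changes, we find the sharp threshold for vanishing false discovery rate with full power. The exact recovery threshold is attained by a procedure that knows neither the covariance nor $M$. It searches over subsets in general, and has a polynomial-time version when $\theta<1/2$.
\end{abstract}

\section{Introduction}

Temperature profiles, intraday prices and physiological signals are recorded as sequences of curves, and their means may shift many times. The theory of such shifts began with a single change, detected from principal component scores \cite{berkes} or from the full curves \cite{aue}. Segmentation methods now handle several changes \cite{rice,madrid,harris}. Their guarantees, where available, rely on long stretches of data between successive changes.

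Fang and Liu \cite{fang} set a more demanding goal. They want every change point located exactly, with a growing number of changes and no minimal spacing, and they want the false discovery rate (FDR) controlled. Their method differences adjacent curves, selects among the differences, and tests the selected ones after whitening by a sample covariance matrix. They impose no relation between the number of grid points and the number of curves. This raises a basic question: for which jumps can any method reach that goal? The covariance has to be learned from the same sequence. Undetected changes inflate its estimate in the very directions in which they occur, and without spacing there may be no long homogeneous segment to learn from.

The closest results do not answer this question. Pilliat, Carpentier and Verzelen \cite{pilliat} obtain detection conditions for multiple high-dimensional changes that are optimal up to constants, for isotropic noise. Liu, Gao and Samworth \cite{liu} find the sharp constant for detecting one dense change, again for isotropic noise. Ke, Jin and Fan \cite{ke} give a phase diagram for randomly placed univariate changes with known variance. Verzelen et al.\ \cite{verzelen} point out that exact constants are missing for general configurations of change points, and conjecture that these are harder to detect than isolated segments. For unknown functional covariance, Zhao and Feng \cite{zhao} prove consistency of a ridge-regularized Hotelling method for well-separated changes, with a ridge that is a fixed multiple of the trace. They allow dependent and non-Gaussian errors, which we do not.

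In this article we answer the question for independent Gaussian noise, with sharp constants. There are three findings. Firstly, each change point uses up one dimension of the covariance that can be learned, and recovery is impossible once $K+M\ge T$. Secondly, away from that boundary, not knowing the covariance acts asymptotically as an increase of the dimension from $K$ to $K(T-M)/(T-M-K)$. This remains true when most time points are change points. Thirdly, the hardest configuration changes with $M$. For $K\gg\log T$ it consists of isolated spikes up to $M=T^{1/9}$, and of tightly packed changes beyond. Thus the effect conjectured in \cite{verzelen} for detection does occur for exact recovery. We do not address their detection problem.

Several ingredients have known origins. The factor $\sqrt{1-K/T}$ appears in the power of Hotelling's test \cite{bai}. Our lower bound uses triangular regressions with graded alternatives, an idea from the local minimax theory of that test \cite{giri}. The threshold for isolated spikes with known covariance has the form familiar from variable selection \cite{butucea}. Random projection before whitening was proposed in \cite{lopes}, and its connection with ridge regularization is studied in \cite{lejeune}. Estimating scatter from a selected subset goes back to \cite{rousseeuw}. The main new steps are a largest-root criterion that removes the influence of missed changes at no first-order cost, and a coupling that reduces the likelihood under an unknown covariance to independent scores.

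Section 2 describes the model and the procedure. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the appendix.

\section{A framework for exact recovery in functional sequences}

Our procedure first whitens the data, and then screens and tests the positions. We call it WST.

\subsection{A multiple change points model}

Let $\HH$ be a separable Hilbert space, such as $L^2[0,1]$, or $\R^d$ for curves seen on a grid. We observe
\[
f_t=\mu_t+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}N(0,\Sigma),\qquad t=1,\dots,T.
\]
The means are deterministic, and $\Sigma$ is an arbitrary unknown injective covariance operator. Call the elements of $\mathcal E=\{2,\dots,T\}$ \emph{positions}. The jumps are $\beta_t=\mu_t-\mu_{t-1}$, and the change points form the set $S=\{t\in\mathcal E:\beta_t\ne0\}$. A position, or a set of positions, is \emph{clean} if it avoids $S$.

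For an integer $1\le K\le\dim\HH$, put
\[
\lambda_K=\inf\{\lambda>0:\tr\,\Sigma(\Sigma+\lambda)^{-1}\le K\},\qquad
\|h\|_{\Sigma,K}^2=\langle h,(\Sigma+\lambda_K)^{-1}h\rangle .
\]
If $\HH=\R^K$, then $\lambda_K=0$ and this is the Mahalanobis norm. In infinite dimension it is the ridge Mahalanobis norm with $K$ effective degrees of freedom, and it increases to the Cameron--Martin norm as $K\to\infty$. The parameter class is
\[
\mathcal P(M,K,\Delta)=\{(\mu,\Sigma): |S|\le M,\ \|\beta_t\|_{\Sigma,K}\ge\Delta\text{ for all }t\in S\}.
\]
It places no condition on the spacing, the largest jump, the directions of the jumps, or the spectrum of $\Sigma$.

\subsection{The whitening stage}

The inputs are $K$ and a small constant $\varepsilon>0$. Let $\ell=\lceil\log T\rceil$, $m=\lceil T/\ell\rceil$ and $p_0=\lceil(\sqrt K+2+2\sqrt{\log T})^2\rceil$. If $\dim\HH\le p_0$, set $p=\dim\HH$ and let $x_t\in\R^p$ be the coordinate vector of $f_t$. Otherwise set $p=p_0$ and $x_t=Gf_t$, where
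\[
(Gf)_k=\sum_j g_{kj}\langle f,\phi_j\rangle,\qquad k=1,\dots,p,
\]
for an orthonormal basis $(\phi_j)$ and independent standard normal $g_{kj}$.

Let $X$ be the $T\times p$ matrix with rows $x_t^\top$, and let $y_t=(x_t-x_{t-1})/\sqrt2$. For $F\subset\mathcal E$, let $P_F$ be the orthogonal projection of $\R^T$ onto $\operatorname{span}\{e_t-e_{t-1}:t\in F\}$, and put
\[
W_F=X^\top P_FX .
\]
This is the residual scatter matrix of the piecewise constant fit with breaks outside $F$. It has $|F|$ degrees of freedom.

Split $\mathcal E$ into intervals $I_1,\dots,I_\ell$ of length at most $m$. Write $U\ominus B$ for the set of positions in $U$ at distance more than $2\ell^3$ from $B$. Let $C_0$ consist of $\ell$ independent uniform draws from $\mathcal E$, and put $U_i=\mathcal E\ominus(I_i\cup C_0)$. Let $C_i$ consist of $\ell$ independent uniform draws from $U_i$, and put $U_{ij}=U_i\ominus(I_j\cup C_i)$. The random sets serve to center quadratic forms:
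\[
Q(y;A,C)=y^\top Ay-\min_{s\in C}y_s^\top Ay_s .
\]
For each $i$, three steps produce a matrix $A_i$ from the positions in $U_i$ alone.

\begin{itemize}
\item[(W1)] For each $j$, consider the subsets of $U_{ij}$ of size $p+\lceil\varepsilon T/2\rceil$. Choose $F_{ij}$ among them to minimize $\max_{F'}\lambda_{\max}(W_{F'}^{-1}W_F)$ over $F$, where $F'$ ranges over the same subsets. Put $A_{ij}=TW_{F_{ij}}^{-1}$.
\item[(W2)] Let $\tau=\sqrt p\,\ell^{1/4}+\sqrt\ell$, and put $E_i=\bigcup_j\{t\in U_i\cap I_j:Q(y_t;A_{ij},C_i)\le\tau\}$.
\item[(W3)] Choose $F_i$ among the sets $F\subset E_i$ of size $|E_i|-m$ to minimize
\[
R(F)=\max\{\lambda_{\max}(W_{F'}^{-1}W_F):F'\subset F,\ |F'|=|F|-m\}.
\]
\end{itemize}
The output is
\begin{equation}\label{eq:Ai}
A_i=(|F_i|-p)W_{F_i}^{-1},\qquad D_i=\frac{p|F_i|}{|F_i|-p},\qquad Q_i(y)=Q(y;A_i,C_0).
\end{equation}
If a step cannot be carried out, the procedure returns the empty set.

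\begin{remark}
Step (W1) estimates the covariance within a constant factor, and (W2) removes all but $o(T)$ changes. When $p\asymp T$ this is not enough, because $\sqrt T$ missed jumps with a common direction can still distort the estimate. Step (W3) removes that distortion.
\end{remark}

\subsection{The screening and testing stage}

Let $\psi(u)=\{u-\log(1+u)\}/2$, and let $\psi^{-1}$ be its inverse on $[0,\infty)$. Put
\[
q_D(a)=D\,\psi^{-1}(a\log T/D).
\]
This is the level at which the Chernoff bound for the upper tail of $\chi^2_D-D$ equals $T^{-a}$. Define also
\[
w_s=\sqrt{\frac{\ell}{\ell+1}}\Big(x_s-\frac1\ell\sum_{k=1}^{\ell}x_{s-k}\Big).
\]
Given a screening exponent $a_0$, a position $t\in I_i$ is a \emph{candidate} if $t\le2\ell^3$, or if one of the following holds:
\begin{itemize}
\item[(S1)] $Q_i(w_s)>q_{D_i}(a_0)$ for some $s\in(t-\ell^3,t]$;
\item[(S2)] $Q_i(y_s)>q_{D_i}(\varepsilon)$ for at least $\ell$ positions $s\in(t-\ell^3,t]$.
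\end{itemize}
Let $\mathcal C$ be the set of candidates. Given a testing exponent $a_1$, the estimate is
\[
\hat S=\bigcup_i\{t\in\mathcal C\cap I_i:Q_i(y_t)>q_{D_i}(a_1)\}.
\]
The \emph{exact version} of WST takes $a_0=1+\varepsilon$ and $a_1=\log|\mathcal C|/\log T+\varepsilon$. The \emph{FDR version}, for about $T^\theta$ changes, takes $a_0=1-\theta+\varepsilon$ and $a_1=\varepsilon$.

\subsection{A fast implementation}

When there are fewer changes, (W1)--(W3) can be replaced by a greedy step.
\begin{itemize}
\item[(W$'$)] Cut $\{1,\dots,T\}$ into consecutive chunks of $\ell$ times, discarding the remainder. Keep the chunks whose $\ell-1$ internal positions lie in $U_i$. Form $\ell-1$ orthonormal contrasts of the $x_t$ in each chunk, and stack them as the rows of a matrix $Y$. Repeat $\lceil\sqrt T\rceil$ times: find the largest diagonal entry of $Y(Y^\top Y)^{-1}Y^\top$, and delete the chunk containing that row. Let $F_i$ be the set of internal positions of the remaining chunks.
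\end{itemize}
Given the $x_t$, the resulting procedure uses a number of arithmetic operations polynomial in $T$.

\section{Theoretical results}

\subsection{Exact recovery}

Estimators may be randomized throughout. The first result holds for every $T$.

\begin{theorem}\label{th:boundary}
Let $1\le M\le T-1$.
\begin{itemize}
\item[(a)] If $K+M\ge T$, then $\inf_{\mathcal P(M,K,\Delta)}\Pr(\hat S=S)\le1/2$ for every $\Delta$ and every estimator $\hat S$.
\item[(b)] If $K+M\le T-1$ and $\HH=\R^K$, there are estimators $\hat S_\Delta$ with $\inf_{\mathcal P(M,K,\Delta)}\Pr(\hat S_\Delta=S)\to1$ as $\Delta\to\infty$.
\end{itemize}
\end{theorem}

Now let $T\to\infty$, with $K$, $M$, $\Delta$ and $\HH$ depending on $T$. We use three assumptions.
\begin{itemize}
\item[(A1)] $K+M\le(1-\eta)T$ for a fixed $\eta>0$.
\item[(A2)] $M\ge2$ and $\log M/\log T\to\theta\in[0,1]$.
\item[(A3)] Either $K/\log T\to\infty$, or $\HH=\R^K$.
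\end{itemize}
Define
\[
D=\frac{K(T-M)}{T-M-K},\qquad
\Psi_D(a,b)=\inf_{s>0}\,(1+2s)\Big\{q_D(a)+\frac{b\log T+D\psi(2s)}{s}\Big\}.
\]
Thus $\Psi_D(a,b)$ is the noncentrality $\Lambda$ at which the Chernoff bound for $\Pr\{\chi^2_D(\Lambda)-D\le q_D(a)\}$ falls to $T^{-b}$. In particular $\Psi_D(a,0)=q_D(a)$. For fixed $a>0$ and $b\ge0$,
\begin{equation}\label{eq:limits}
\Psi_D(a,b)\sim
\begin{cases}
2(\sqrt a+\sqrt b)\sqrt{D\log T},& K/\log T\to\infty,\\
2(\sqrt a+\sqrt b)^2\log T,& K/\log T\to0.
\end{cases}
\end{equation}

\begin{theorem}\label{th:exact}
Assume (A1)--(A3), fix $\delta\in(0,1)$, and put
\[
\Delta_*^2=\max\{\Psi_D(1,\theta),\ 2\Psi_D(\theta,\theta)\}.
\]
\begin{itemize}
\item[(a)] If $\Delta^2\ge(1+\delta)\Delta_*^2$, the exact version of WST satisfies $\inf_{\mathcal P(M,K,\Delta)}\Pr(\hat S=S)\to1$, for every fixed $\varepsilon\in(0,\varepsilon_0(\delta,\eta)]$.
\item[(b)] If $\Delta^2\le(1-\delta)\Delta_*^2$, every estimator satisfies $\inf_{\mathcal P(M,K,\Delta)}\Pr(\hat S=S)\to0$.
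\end{itemize}
In particular,
\[
\Delta_*^2\sim
\begin{cases}
\max\{2+2\sqrt\theta,\ 8\sqrt\theta\}\sqrt{D\log T},& K/\log T\to\infty,\\
\max\{2(1+\sqrt\theta)^2,\ 16\theta\}\log T,& K/\log T\to0.
\end{cases}
\]
\end{theorem}

\begin{remark}
The first term of $\Delta_*^2$ is the cost of finding isolated spikes anywhere in the sequence. The second is the cost of deciding which of many segments of length two contain a further change. The second dominates for $\theta>1/9$ when $K\gg\log T$, and for $\theta>(2\sqrt2-1)^{-2}\approx0.30$ when $K\ll\log T$. At $\theta=1$ the threshold is $2\Psi_D(1,1)$, which testing the whitened differences alone would achieve. So the reduction to adjacent differences in \cite{fang} loses nothing in the minimax sense when changes are this frequent.
\end{remark}

\begin{remark}
The exact version does not use $M$, so it adapts to the actual number of changes. If $\HH=\R^K$ and $\Sigma$ is known, the same proof gives the same formula with $K$ in place of $D$: take $A_i=\Sigma^{-1}$ and $D_i=K$, and use the first construction of Lemma \ref{lem:couple} for every $K$. The factor $D/K$ is therefore the whole first-order cost of the unknown covariance.
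\end{remark}

\subsection{The FDR control}

Let $\mathcal P'(M,K,\Delta)$ be the part of $\mathcal P(M,K,\Delta)$ on which $|S|\ge M/2$. Add the FDR to the expected proportion of missed changes:
\[
\mathcal R(\hat S)=\sup_{\mathcal P'(M,K,\Delta)}\E\Big[\frac{|\hat S\setminus S|}{|\hat S|\vee1}+\frac{|S\setminus\hat S|}{|S|}\Big].
\]
A discovery counts as true only if its location is exact.

\begin{theorem}\label{th:fdr}
Assume (A1)--(A3) with $\theta<1$, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\Delta^2\ge(1+\delta)q_D(1-\theta)$, the FDR version of WST has $\mathcal R(\hat S)\to0$, for every fixed $\varepsilon\in(0,\varepsilon_0(\delta,\eta,\theta)]$.
\item[(b)] If $\Delta^2\le(1-\delta)q_D(1-\theta)$, every estimator has $\liminf\mathcal R(\hat S)\ge1$.
\end{itemize}
\end{theorem}

For $K\gg\log T$ this threshold is asymptotically $2\sqrt{D\log(T/M)}$. Below it, no method improves asymptotically on reporting nothing.

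\subsection{Computation}

\begin{theorem}\label{th:fast}
If $\theta<1/2$, Theorems \ref{th:exact}(a) and \ref{th:fdr}(a) remain true when (W1)--(W3) are replaced by (W$'$).
\end{theorem}

For $K=T^{1-o(1)}$, the exponent $1/2$ is also where finding a planted sparse vector in a random subspace is conjectured to become hard \cite{mao}. That problem resembles ours when all jumps share one direction, and leverage scores are a known tool for it. We prove no computational lower bound.

\section{An example}

In infinite dimension, Theorem \ref{th:exact} covers jumps whose $L^2$ norms tend to zero. This is related to the near-perfect classification of functional data \cite{delaigle}.

Let the noise be Brownian motion on $[0,1]$. Then $\tr\Sigma(\Sigma+\lambda)^{-1}=\tanh(\lambda^{-1/2})/(2\sqrt\lambda)$, so $\lambda_K\le1/(4K^2)$. Take $h=a\mathbf 1_{[z,1]}$ with $z\in[0.1,0.9]$, and for $K\ge10$ let $v=K(\mathbf 1_{[z,z+1/K]}-\mathbf 1_{[z-1/K,z]})$. We have $\langle h,v\rangle=a$, $\langle v,\Sigma v\rangle=2/(3K)$ and $\|v\|^2=2K$. The Cauchy--Schwarz inequality gives $\|h\|^2_{\Sigma,K}\ge6Ka^2/7$.

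Choose $K=\lfloor T/20\rfloor$. With probability tending to one, WST then recovers exactly any configuration of up to $0.9T$ such jumps with $|a|\ge C(\log T/T)^{1/4}$, where $C$ is a constant. The values of $a$ and $z$ may vary between jumps. The procedure is told nothing about the shape of the jumps or the regularity of the noise.

\section{Conclusions}

For independent Gaussian curves, exact recovery needs neither a minimal spacing nor a known covariance. Under (A1)--(A3), Theorem \ref{th:exact} gives its cost to first order, and Theorem \ref{th:boundary} shows where it becomes impossible. Our thresholds are minimax over all covariances, and a particular spectrum may allow smaller jumps. We have not treated dependent or heavy-tailed noise, the sharp threshold in the window $0<T-M-K=o(T)$, or $K=O(\log T)$ with $\dim\HH>K$. Efficient computation for $\theta\ge1/2$ is also left open.

\appendix

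\section{Preliminaries}

We write whp for ``with probability tending to one''. Positive constants $c,C$ may depend on $\eta,\varepsilon,\delta,\theta$. Matrix norms are operator norms unless marked otherwise. To prove a uniform statement, we take an arbitrary sequence of parameters. We pass to a subsequence along which ratios such as $K/T$, $|S|/T$ and $D/\log T$ converge in $[0,\infty]$.

We use three standard facts.
\begin{itemize}
\item[(F1)] For $n\ge p$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \cite{davidson}.
\item[(F2)] If $V$ is standard Wishart of order $p$ with $n\ge p$ degrees of freedom, and $z\neq0$ is independent of $V$, then $\|z\|^2/(z^\top V^{-1}z)\sim\chi^2_{n-p+1}$.
\item[(F3)] The unit sphere of $\R^k$ has a net of at most $9^k$ points over which $\max|v^\top Bv|\ge\|B\|/2$ for every symmetric $B$.
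\end{itemize}

\paragraph{The scale.} Put $r=\sqrt{D\log T}+\log T$. Under (A1), $K\le D\le K/\eta$. The function $\Psi_D(a,b)$ is nondecreasing in $D$, $a$ and $b$. Since $\psi(u)\le\min(u^2/4,u/2)$ for $u\ge0$, we have $q_D(a)\ge ar$ for $a\le1$.

The ratio $\Psi_D(a,b)/r$ depends only on $(\kappa,a,b)$, where $\kappa=D/\log T$, and it extends continuously to $[0,\infty]\times[0,\infty)^2$. Indeed, $\Psi_D/\log T$ is an infimum of continuous concave functions on the closed orthant. It is therefore concave and upper semicontinuous on a polyhedron, hence continuous. The limits at $\kappa=\infty$ and $\kappa=0$ are those in \eqref{eq:limits}. They follow from $\psi(u)\sim u^2/4$ at zero and $\psi(u)\sim u/2$ at infinity.

\paragraph{Quadratic forms.} Let $y\sim N(h,I_p)$, and let $A\succeq0$ have eigenvalues $\alpha_j$. In the eigenbasis of $A$, whenever all $1+2s\alpha_j$ are positive,
\begin{equation}\label{eq:mgf}
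\log\E e^{-s(y^\top Ay-\tr A)}=\sum_j\psi(2s\alpha_j)-\sum_j\frac{s\alpha_jh_j^2}{1+2s\alpha_j}.
\end{equation}
Suppose $\|A\|\le C$. Chernoff's bound with $|s|=c\min(1,\tau/p)$ gives
\begin{equation}\label{eq:crude}
\begin{aligned}
\Pr(y^\top Ay-\tr A<h^\top Ah/2-\tau/3)&\le e^{-c\sqrt\ell}&&\text{for all }h,\\
\Pr(y^\top Ay-\tr A>\tau/3)&\le e^{-c\sqrt\ell}&&\text{for }h=0.
\end{aligned}
\end{equation}

\paragraph{Lower bounds reduce to $\HH=\R^K$.} Embed $\R^K$ in $\HH$, and add independent noise with a fixed injective covariance $\gamma\Sigma'$ on the orthogonal complement. These coordinates carry no information. As $\gamma\downarrow0$, we have $\lambda_K\to0$, so $\|h\|_{\Sigma\oplus\gamma\Sigma',K}$ tends to the Mahalanobis norm of $h\in\R^K$. For any given prior we can thus choose $\gamma$ so that, with prior probability arbitrarily near one, all jump norms change by an arbitrarily small relative amount.

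\section{Proof of Theorem \ref{th:boundary}}

\begin{lemma}\label{lem:small}
Let $X$ have independent normal entries with unit variance and arbitrary means. If $|F|\ge p$, then $\Pr\{\lambda_{\min}(W_F)\le x\}\le9^p\Pr(\chi^2_{|F|-p+1}\le2x)$.
\end{lemma}

\begin{proof}
Write $W_F=Y^\top Y$, where $Y$ is $|F|\times p$ with independent normal entries of unit variance. Fix a unit vector $v$, and rotate so that $v=e_1$. Then $1/(v^\top W_F^{-1}v)$ is the squared distance from the first column of $Y$ to the span of the others. Given the others, it is noncentral $\chi^2_{|F|-p+1}$, which stochastically dominates the central law. Now apply (F3) to $W_F^{-1}$.
\end{proof}

\paragraph{Part (b).} Take $x_t=f_t$ and $n=T-1-M\ge K$. Report $t$ when $\max_{|F|=n}y_t^\top W_F^{-1}y_t>\Delta$. The rule is invariant under invertible linear maps, so let $\Sigma=I$. At clean positions the statistic is bounded in probability, uniformly in $\mu$, by Lemma \ref{lem:small}. At a change point it is at least $\|y_t\|^2/\|W_{F_0}\|$, where $F_0$ is a clean set of size $n$. The denominator has a fixed law, and $\|y_t\|\ge\Delta/\sqrt2-O_P(1)$. The claim follows.

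\paragraph{Part (a).} Let $k=T-M\le K$. Fix $M-1$ positions, and let $H_0$ be the $T\times M$ matrix of indicators of the intervals that they define. Let $v$ be the indicator of $\{t\ge t_*\}$ for one further position $t_*$. Take independent standard normal vectors $Z_j\in\R^T$, and put $H=[H_0,Z_1,\dots,Z_{k-1}]$. This matrix has rank $T-1$ almost surely. For $\omega\in\{0,1\}$, define the columns of $X$ by
\[
X_j=Z_j\quad(j\ne k),\qquad X_k=\sigma(Z_k+\omega a\zeta v)+LHb .
\]
Here $\zeta$ and the vector $b$ are standard normal, and $\log\sigma$ is uniform on $[0,L']$, all independently.

Given $(\sigma,\zeta,b)$, this is our model with $M-1+\omega$ changes. The Mahalanobis jumps are $L|b_i-b_{i-1}|/\sigma$ at the fixed positions and $\omega a|\zeta|$ at $t_*$.

Condition on $H$, and let $u$ be a unit normal to its range. Given $\sigma$, the variable $u^\top X_k$ is centered normal with variance $\sigma^2\{1+\omega a^2(u^\top v)^2\}$. Changing $\omega$ thus amounts to shifting $\log\sigma$. So the two laws of $u^\top X_k$ are within $\log(1+a^2T)/(2L')$ in total variation. As $L\to\infty$, the law of $X_k$ approaches that of $uu^\top X_k+LHb$ in total variation, and these two summands are independent.

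Choose $a$, then $L'$, then $L$ large. The two laws of $X$ become arbitrarily close, and both priors give mass arbitrarily near one to $\mathcal P(M,K,\Delta)$. Their change sets are different fixed sets, which proves (a). \qed

\section{Proofs of Theorems \ref{th:exact}(a) and \ref{th:fdr}(a)}

\subsection{Projection}

\begin{lemma}\label{lem:proj}
Suppose $\dim\HH>p_0$, and fix $h\in\HH$. With probability at least $1-T^{-2}$, the Mahalanobis norm of $Gh$, for the covariance of $G\xi_1$ given $G$, is at least $\|h\|_{\Sigma,K}$.
\end{lemma}

\begin{proof}
Since $\tr\Sigma<\infty$, the map $G\Sigma^{1/2}$ is almost surely a bounded operator onto $\R^p$. The Mahalanobis norm in question is $\min\{\|w\|:G\Sigma^{1/2}w=Gh\}$. Write $\lambda=\lambda_K>0$ and $B=\Sigma(\Sigma+\lambda)^{-1}$, so that $\tr B=K$. Put $u_w=h-\Sigma^{1/2}w$. Completing the square gives, for a certain $w_*$,
\[
\|w\|^2+\lambda^{-1}\|u_w\|^2=\|h\|_{\Sigma,K}^2+\lambda^{-1}\|(\Sigma+\lambda)^{1/2}(w-w_*)\|^2 .
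\]
If $\|w\|<\|h\|_{\Sigma,K}$, it follows that $\|(\Sigma+\lambda)^{1/2}(w-w_*)\|<\|u_w\|$. Hence
\[
u_w/\|u_w\|=u_{w_*}/\|u_w\|+B^{1/2}z\quad\text{with }\|z\|\le1 .
\]
The first term has a fixed direction and norm at most $2$. So the set $\mathcal U$ of these unit vectors has Gaussian width $\E\sup_{u\in\mathcal U}(Gu)_1\le\sqrt K+1$.

Gordon's inequality \cite{gordon} states that, with probability at least $1-e^{-x^2/2}$, the infimum of $\|Gu\|$ over a set of unit vectors is at least $\E\chi_p-x$ minus the width of the set. We have $\E\chi_p>\sqrt p-1$, so this bound is positive for $x=2\sqrt{\log T}$. Apply it to a countable dense set of $w$, and extend by continuity. Then $Gh\ne G\Sigma^{1/2}w$ for all $\|w\|<\|h\|_{\Sigma,K}$.
\end{proof}

Apply the lemma to all jumps, and condition on $G$. By (A3), $p\sim K$. The rest of WST is invariant under invertible linear maps of $\R^p$. We may therefore assume that $X=\mu+Z$, with $Z$ standard Gaussian and $\|\beta_t\|\ge\Delta$ on $S$.

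Take $\varepsilon\le\eta$. Each of $C_0,\dots,C_\ell$ contains a clean position, except with probability at most $(\ell+1)(1-\eta/2)^\ell\to0$. We condition on such sets. Put
\[
n=T-1-|S|,\qquad D_S=\frac{pn}{n-p}.
\]
For large $T$ we have $n-p\ge\eta T/2$ and $cD\le D_S\le(1+o(1))D$. Also $\tau=o(r)$.

\subsection{Whitening}

\begin{lemma}\label{lem:white}
If $\Delta^2\ge cr$, then whp, uniformly in $i$ and $t\in S$,
\begin{equation}\label{eq:good}
\|A_i\|\le C,\qquad \tr A_i^2\sim D_i\sim D_S,\qquad \beta_t^\top A_i\beta_t\sim\|\beta_t\|^2,\qquad
\|A_i-I\|=o(1)\ \text{ if }p=o(T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the rough estimate.} We have $\Pr(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$. By Lemma \ref{lem:small}, for small $c$, each set $F$ in (W1) has $W_F\succeq cTI$ except with probability $4^{-T}$. There are at most $2^T$ such sets. By (A1), $U_{ij}$ contains a clean set $F_0$ of the required size, and $W_{F_0}\preceq9TI$ by (F1). The criterion at $F_0$ is thus at most $9/c$. Therefore $W_{F_{ij}}\preceq(9/c)W_{F_0}$. So $cI\preceq A_{ij}\preceq CI$ for all $i,j$, except with exponentially small probability.

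\emph{Step 2: the rough cleaning.} The matrix $A_{ij}$ is independent of $(y_s:s\in I_j\cup C_i)$. By \eqref{eq:crude}, the centering term in $Q(\,\cdot\,;A_{ij},C_i)$ is within $\tau/3$ of $\tr A_{ij}$, except with probability $C\ell e^{-c\sqrt\ell}$. Since $\tau=o(\Delta^2)$, the same bound holds for the probability that (W2) drops a given clean position or keeps a given change point. Markov's inequality and a union over $i$ show that whp every $E_i$ differs from $U_i\setminus S$ in at most $m$ positions.

All sets compared in (W3) then belong to the deterministic family $\mathcal F$ of sets that differ from $\mathcal E\setminus S$ in at most $5m$ positions. We have $|\mathcal F|=e^{o(T)}$. Any $e^{o(T)}$ chi-square variables with at most $T$ degrees of freedom are whp all within $o(T)$ of their means. Any $e^{o(T)}$ standard normal variables are whp all $o(\sqrt T)$. This makes the estimates below uniform over $\mathcal F$.

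\emph{Step 3: the remaining changes are negligible.} We show that
\begin{equation}\label{eq:resid}
\|P_{F_i}\mu\|^2=o(T).
\end{equation}
Let $F'\subset F$ belong to $\mathcal F$, with $F'$ clean and $|F'|=|F|-m$. Let $u$ be a fixed unit vector in the $m$-dimensional range of $P_F-P_{F'}$. Then $X^\top u$ is independent of the standard Wishart matrix $W_{F'}$. By (F2),
\begin{equation}\label{eq:roy}
u^\top XW_{F'}^{-1}X^\top u=\frac{\|X^\top u\|^2}{n-p+o(T)} .
\end{equation}
The maximum of the left side over all such $u$ is $\lambda_{\max}(W_{F'}^{-1}W_F)-1$.

If $F$ is clean, \eqref{eq:roy} equals $p/(n-p)+o(1)$ on a net of size $9^m=e^{o(T)}$. Apply (F3) to this quadratic form minus $\|u\|^2p/(n-p)$. We obtain
\[
R(F)\le1+p/(n-p)+o(1).
\]
Since $E_i$ contains at most $m$ change points, a clean $F$ is available in (W3). So $R(F_i)$ satisfies the same bound.

Now let $F$ be any set available in (W3), with $a=\|P_F\mu\|>0$. Choose a clean $F'\subset F$ of size $|F|-m$. Since $P_{F'}\mu=0$, a top left singular vector $u$ of $P_F\mu$ lies in the range of $P_F-P_{F'}$. It depends only on $F$ and $\mu$. For a standard normal $g$,
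\[
\|X^\top u\|^2=a^2+2ag+\|Z^\top u\|^2\ge a^2/2-2g^2+\|Z^\top u\|^2=a^2/2+p-o(T).
\]
Hence $R(F)\ge1+(a^2/2+p-o(T))/(n-p+o(T))$. Comparing the two bounds at $F=F_i$ proves \eqref{eq:resid}.

\emph{Step 4: conclusion.} Let $V_F=Z^\top P_FZ$. By (F1), $cTI\preceq V_F\preceq9TI$ for all $F\in\mathcal F$. Thus \eqref{eq:resid} gives $\|W_{F_i}-V_{F_i}\|=o(T)$, and
\[
\|A_i-(n-p)V_{F_i}^{-1}\|=o(1).
\]
By (F2), $(n-p)\beta_t^\top V_F^{-1}\beta_t\sim\|\beta_t\|^2$ for all $t\in S$ and $F\in\mathcal F$. Also $D_i\sim D_S$, since $|F_i|=n+o(T)$.

If $p=o(T)$, then (F1) gives $\|V_F/n-I\|=o(1)$, which finishes the proof. Otherwise let $p/n\to\gamma\in(0,1)$. The difference $V_F-V_{\mathcal E\setminus S}$ has rank $o(T)$. By interlacing, the spectral distribution of $V_F/n$ converges, uniformly over $\mathcal F$, to the Marchenko--Pastur law with ratio $\gamma$. The second inverse moment of that law is $(1-\gamma)^{-3}$, and all eigenvalues are bounded away from zero. Hence $\tr A_i^2\sim p/(1-\gamma)\sim D_S$.
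\end{proof}

\subsection{Screening and testing}

In this subsection $q$ and $\Psi$ without subscripts refer to $D_S$.

\begin{lemma}\label{lem:tails}
Let $A\succeq0$ be deterministic and satisfy \eqref{eq:good}. Let $y\sim N(h,I_p)$, and fix $a,b>0$.
\begin{itemize}
\item[(i)] If $h=0$, then $\Pr\{y^\top Ay-\tr A>q(a)-o(r)\}\le T^{-a+o(1)}$.
\item[(ii)] If $h$ is a multiple of a jump and $\|h\|^2\ge\Psi(a,b)-o(r)$, then $\Pr\{y^\top Ay-\tr A\le q(a)+o(r)\}\le T^{-b+o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $s=O(\log T/r)$ with $1+2s$ bounded below by a positive constant. If $K/\log T\to\infty$, then $s\to0$. Otherwise $\|A-I\|\to0$. In both cases \eqref{eq:good} shows that the right side of \eqref{eq:mgf} equals
\[
D_S\psi(2s)+o(\log T)-(1+o(1))\frac{s\|h\|^2}{1+2s}.
\]
For (i), apply Chernoff's bound, using
\[
\sup_{0<s<1/2}\{sq(a)-D_S\psi(-2s)\}=D_S\psi(q(a)/D_S)=a\log T.
\]
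The maximizer is of order $\log T/r$. If it tends to $1/2$, use a fixed $s$ arbitrarily near $1/2$ instead. For (ii), apply Chernoff's bound with the minimizer in the definition of $\Psi(a,b)$. It is of order $\log T/r$ because $a,b>0$.
\end{proof}

The pair $(A_i,D_i)$ is independent of all observations that enter the vectors $y_s,w_s$ used for $I_i$, and of $(y_s:s\in C_0)$. By \eqref{eq:crude}, whp the centering term of every $Q_i$ is $\tr A_i+o(r)$. Also $q_{D_i}(a)=q(a)+o(r)$ for bounded $a$. After discarding one event of probability $o(1)$, we may thus bound each error by Lemma \ref{lem:tails}, conditionally on the relevant $(A_i,D_i)$.

Call $t$ \emph{far} if $t>2\ell^3$ and $(t-2\ell^3,t]$ is clean. Call it \emph{near} otherwise. There are at most $2\ell^3(|S|+1)$ near positions. Suppose that, for some fixed $b\in(0,2]$,
\begin{equation}\label{eq:signal}
\Delta^2\ge\max\{\Psi_D(a_0,b),\,2\Psi_D(\varepsilon,\varepsilon)\}.
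\end{equation}
We claim that
\begin{equation}\label{eq:screen}
\Pr(t\in\mathcal C)\le T^{-a_0+o(1)}\ \text{ for far }t,\qquad
\Pr(t\notin\mathcal C)\le T^{-b+o(1)}\ \text{ for }t\in S.
\end{equation}

Each comparison in (S2) misclassifies its position with probability at most $T^{-\varepsilon+o(1)}$. The $y_s$ of one parity are independent. So the probability of $\ell$ or more misclassifications in one window is at most $2(\ell^3T^{-\varepsilon+o(1)})^{\ell/2}\le T^{-3}$. For far $t$, all the $w_s$ in (S1) have mean zero, and the first claim follows.

Now let $t\in S$ with $t>2\ell^3$. Suppose some change point $s\in(t-\ell^3,t]$ has $(s-\ell,s)$ clean. Then $w_s$ has mean $\sqrt{\ell/(\ell+1)}\,\beta_s$, so (S1) fails with probability at most $T^{-b+o(1)}$. If there is no such $s$, each change point of the window has another fewer than $\ell$ steps before it. The window then contains at least $\ell^2$ change points, so (S2) fails with probability at most $T^{-3}$. This proves \eqref{eq:screen}.

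\paragraph{Proof of Theorem \ref{th:exact}(a).} We have $\Delta_*^2\ge r$. By uniform continuity of $\Psi_D/r$ for bounded $(a,b)$, if $\varepsilon\le\varepsilon_0(\delta,\eta)$ then
\[
\Delta^2\ge\max\{\Psi_D(1+\varepsilon,\theta+\varepsilon),\ 2\Psi_D(\theta+\varepsilon,\theta+\varepsilon)\}.
\]
So \eqref{eq:signal} holds with $b=\theta+\varepsilon$. By \eqref{eq:screen}, whp $\mathcal C$ contains $S$ and consists of near positions. Along a subsequence, let $\log(|S|\vee1)/\log T\to\theta_0\le\theta$. On the event just described, $a_1=\theta_0+\varepsilon+o(1)$.

Each of the at most $T^{\theta_0+o(1)}$ clean near positions passes the final test with probability at most $T^{-\theta_0-\varepsilon+o(1)}$. At a change point, $y_t$ has mean $\beta_t/\sqrt2$, so the test fails with probability at most $T^{-\theta-\varepsilon+o(1)}$. A union bound completes the proof. \qed

\paragraph{Proof of Theorem \ref{th:fdr}(a).} We have $\Psi_D(1-\theta,0)=q_D(1-\theta)\ge(1-\theta)r$ and $\Psi_D(0,0)=0$. So \eqref{eq:signal} holds with $b=\varepsilon$ when $\varepsilon$ is small. By \eqref{eq:screen}, the expected number of far discoveries is at most $T^{\theta-\varepsilon+o(1)}$. By Lemma \ref{lem:tails} and \eqref{eq:screen}, the same bound holds for clean near discoveries and for missed change points. Since $|S|=T^{\theta+o(1)}$, both proportions in $\mathcal R$ tend to zero in probability. They are bounded, so they also tend to zero in mean. \qed

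\section{Proofs of Theorems \ref{th:exact}(b) and \ref{th:fdr}(b)}

\subsection{Two designs}

Each design has a matrix $H_0$ of indicators of intervals, and orthonormal vectors $u_1,\dots,u_N\in\R^T$ orthogonal to its columns. The indices $1,\dots,N$ are called \emph{slots}. A set $\omega$ of \emph{active} slots is drawn uniformly among the sets of a given size. Each column of the mean matrix will be a combination of the columns of $H_0$ and of the $u_i$ with $i\in\omega$.

\emph{Design I} ($\theta<1$). The matrix $H_0$ is empty, $N=\lfloor T/\log T\rfloor$, $u_i=e_{2i}$ and $|\omega|=\lfloor M/2\rfloor$. An active slot creates changes at $2i$ and $2i+1$.

\emph{Design II} ($\theta>0$). Let $N=\lceil M/\log T\rceil$. The intervals are the pairs $\{2i-1,2i\}$ for $i\le N$, then $M-2N-1$ singletons, then all the remaining times. Let $u_i=(e_{2i}-e_{2i-1})/\sqrt2$ and $|\omega|=\lfloor N/2\rfloor$. There is a change at each boundary between intervals, and at $2i$ for each active slot.

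In both designs $|S|\le M$, the set $S$ determines $\omega$, and $N=o(T)$. In this section put $n=T-\operatorname{rank}H_0=T-M+o(T)$, and
\[
\pi_j=1-\frac{j-1}{n}\quad(j\le K),\qquad D_0=\sum_{j\le K}\pi_j^{-2}\sim\frac{nK}{n-K}\sim D .
\]
By (A1), $\pi_j\ge\eta$.

\begin{lemma}\label{lem:couple}
Let $\Lambda\asymp r$. For each design there is a prior on $(\mu,\Sigma)$ given $\omega$, with $\HH=\R^K$, that has the following properties.
\begin{itemize}
\item[(i)] Whp all squared Mahalanobis jumps are at least $(1-o(1))\Lambda$ in Design I, and at least $(2-o(1))\Lambda$ in Design II.
\item[(ii)] There are scores $G_1,\dots,G_N$, independent given $\omega$, with laws
\[
\chi^2_K(\Lambda\mathbf 1_{i\in\omega})-K\ \text{ if }K=O(\log T),\qquad
\sum_{j\le K}\frac{g_{ij}^2-1}{\pi_j}+\Lambda\mathbf 1_{i\in\omega}\ \text{ if }K/\log T\to\infty,
\]
where the $g_{ij}$ are independent standard normal variables.
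\item[(iii)] For each fixed $\delta'>0$, whp the following holds for all $i\in\omega$ and $i'\notin\omega$. If $G_{i'}\ge G_i+\delta'r$, replacing $i$ by $i'$ strictly increases the marginal likelihood of $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $K=O(\log T)$. Take $\Sigma=I$ and $\mu=H_0B_0+\sum_{i\in\omega}u_ih_i^\top$. Here $B_0$ is fixed and gives sufficiently large jumps between the intervals, and the $h_i$ are independent and uniform on the sphere of radius $\sqrt\Lambda$. Put $G_i=\|X^\top u_i\|^2-K$. The likelihood of $\omega$ is proportional to the product over $i\in\omega$ of one strictly increasing function of $G_i$. This proves the lemma in the first case.

From now on $K/\log T\to\infty$. Put $v_j=\Lambda\pi_j^{-2}/D_0$. Then
\[
\sum_jv_j=\Lambda,\qquad v_j\asymp\sqrt{\log T/K}\to0,\qquad\sum_jv_j^2\pi_j^2=\Lambda^2/D_0\asymp\log T .
\]

\emph{Step 1: the prior.} Define the columns of $X$ recursively by
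\[
Y_j=Z_j+\sqrt{v_j}\sum_{i\in\omega}\zeta_{ij}u_i,\qquad H_j=[H_0,X_1,\dots,X_{j-1}],\qquad X_j=Y_j+L_jH_jb_j .
\]
All entries of $Z_j$, $\zeta_{ij}$ and $b_j$ are independent standard normal. The matrix $H_j$ has full column rank almost surely. So we can choose the constants $L_j$ successively such that $L_j\sigma_{\min}(H_j)\ge T$ with probability at least $1-T^{-2}$. This condition is void if $H_j$ is empty.

Given $\omega$, $\zeta$ and the $b_j$, the recursion reads $X=(Y+H_0B_0)(I-B)^{-1}$, where $B_0$ and $B$ are fixed and $B$ is strictly upper triangular. This is our model, and its Mahalanobis jumps are the Euclidean jumps of $Y-Z+H_0B_0$. The jumps between intervals are whp as large as we wish if $L_1$ is large. Since $K/\log T\to\infty$, whp $\sum_jv_j\zeta_{ij}^2\sim\Lambda$ uniformly in $i$. This proves (i).

\emph{Step 2: the conditional precision.} Given $\omega$ and $X_1,\dots,X_{j-1}$, the column $X_j$ is centered normal with precision matrix
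\[
\Omega_j=\Big(I+v_j\sum_{i\in\omega}u_iu_i^\top+L_j^2H_jH_j^\top\Big)^{-1}.
\]
Let $\Pi_j$ be the projection onto the orthogonal complement of the range of $H_j$. This range is spanned by $H_0,Y_1,\dots,Y_{j-1}$. Whp $\|\Omega_j-\Pi_j\|\le v_j+T^{-2}$ for all $j$.

Define $\Pi_j^0$ in the same way with $Z$ in place of $Y$. By (F1), whp $\|Y-Z\|=o(\sqrt T)$, while the projection of $Z$ off the range of $H_0$ has smallest singular value at least $c\sqrt T$. Hence $\max_j\|\Pi_j-\Pi^0_j\|=o(1)$.

The projection $\Pi_j^0$ is uniformly distributed, of rank $n-j+1$, in an $n$-dimensional space containing the $u_i$. For a unit vector $u$ in that space, $u^\top\Pi_j^0u$ has a beta law with mean $\pi_j$, so $\Pr(|u^\top\Pi^0_ju-\pi_j|>x)\le2e^{-cnx^2}$. Put $U=[u_1,\dots,u_N]$ and $\Gamma_j=U^\top\Omega_jU$. Since $N=o(T)$, (F3) gives a deterministic $\delta_T\to0$ such that whp
\begin{equation}\label{eq:Gamma}
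\|\Gamma_j-\pi_jI_N\|\le\delta_T\quad\text{for all }j\le K .
\end{equation}

\emph{Step 3: independent scores.} Let $g_j=(g_{ij})_{i\le N}=\Gamma_j^{-1/2}U^\top\Omega_jX_j$. Given $\omega$ and the earlier columns, $g_j$ is exactly standard normal. So all the $g_{ij}$ are independent, and independent of $\omega$. Define $G_i$ by the second formula in (ii).

Fix $i\in\omega$ and $i'\notin\omega$. Put $J=e_{i'}e_{i'}^\top-e_ie_i^\top$ and $\Xi_j=v_j\Gamma_j^{1/2}J\Gamma_j^{1/2}$. Replacing $i$ by $i'$ adds $v_jUJU^\top$ to the conditional covariance of $X_j$. It therefore changes the conditional log-likelihood by
\[
\tfrac12g_j^\top\Xi_j(I+\Xi_j)^{-1}g_j-\tfrac12\log\det(I+\Xi_j).
\]
Under \eqref{eq:Gamma}, the conditional mean of this quantity is $-(\frac14+o(1))\tr\Xi_j^2=-(\frac12+o(1))v_j^2\pi_j^2$. Moreover $\Xi_j(I+\Xi_j)^{-1}=v_j\pi_jJ+\Upsilon_j$, where $\Upsilon_j$ is predictable, has rank at most four, and has norm $o(v_j)$. Redefine $\Upsilon_j$ as zero when the $j$th inequality in \eqref{eq:Gamma} fails.

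By \eqref{eq:mgf}, which also holds for indefinite matrices, and by successive conditioning,
\[
\log\E\exp\Big\{s\sum_j(g_j^\top\Upsilon_jg_j-\tr\Upsilon_j)\Big\}=o\Big(\sum_jv_j^2\Big)=o(\log T)
\]
for every fixed real $s$. Since $|s|$ can be arbitrarily large, whp this sum is $o(\log T)$ simultaneously for the at most $T^2$ pairs $(i,i')$. Summing over $j$, the log-likelihood changes by
\[
\frac12\sum_jv_j\pi_j(g_{i'j}^2-g_{ij}^2)-\frac{\Lambda^2}{2D_0}+o(\log T)=\frac{\Lambda}{2D_0}(G_{i'}-G_i)+o(\log T).
\]
As $\Lambda r/D_0\asymp\log T$, this proves (iii).
\end{proof}

\subsection{Counting the misleading slots}

Fix $a>0$ and $b\ge0$, and take $\Lambda=(1-\delta/2)\Psi_D(a,b)$. By continuity there are $a'\in(0,a)$ and $b'$ with $\Lambda\le\Psi_D(a',b')$, where $0<b'<b$ if $b>0$, and $b'=0$ if $b=0$. Fix $a''\in(a',a)$, and let $\bar q=\{q_D(a')+q_D(a'')\}/2$. Then $q_D(a'')-\bar q\ge cr$.

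For arguments of order $\log T/r$, the cumulant generating function of $G_i$ agrees with that of $\chi^2_D(\Lambda\mathbf 1_{i\in\omega})-D$ up to $o(\log T)$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dembo}, applied to $G_i/r$ at speed $\log T$, the Chernoff bounds that define $q_D$ and $\Psi_D$ are sharp in the exponent. The only case in which the limit function is not steep is an inactive slot with $K=o(\log T)$. There the same conclusion follows from the normal tail of one coordinate. Hence
\begin{equation}\label{eq:ld}
\Pr\{G_{i'}>q_D(a'')\}\ge T^{-a''+o(1)}\quad(i'\notin\omega),\qquad
\Pr(G_i<\bar q)\ge T^{-b'+o(1)}\quad(i\in\omega).
\end{equation}
If $b=0$, the second probability tends to one, because $G_i=\Lambda+o_P(r)$ and $\Lambda\le q_D(a')$.

\paragraph{Proof of Theorem \ref{th:exact}(b).} Along a subsequence, one of the two terms attains the maximum in $\Delta_*^2$. If it is the first, then $\theta<1$, and we use Design I with $(a,b)=(1,\theta)$. If it is the second, then $\theta>0$, and we use Design II with $(a,b)=(\theta,\theta)$. By Lemma \ref{lem:couple}(i), the prior gives mass $1-o(1)$ to $\mathcal P(M,K,\Delta)$.

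There are $T^{a+o(1)}$ inactive slots and $T^{b+o(1)}\ge1$ active ones. By \eqref{eq:ld} and independence, whp some inactive score exceeds $q_D(a'')$ and some active score is below $\bar q$. By Lemma \ref{lem:couple}(iii), whp the true $\omega$ does not maximize the marginal likelihood. Since $\omega$ is uniform, maximizing that likelihood is the Bayes rule for recovering it. So every estimator has average success probability $o(1)$. \qed

\paragraph{Proof of Theorem \ref{th:fdr}(b).} Use Design I with $(a,b)=(1-\theta,0)$. The prior gives mass $1-o(1)$ to $\mathcal P'(M,K,\Delta)$. Let $i_*$ be uniform in $\omega$, and put $k=M\ell$. Whp $G_{i_*}<\bar q$, and at least $T^{1-a''+o(1)}>k$ inactive scores exceed $q_D(a'')$. So whp more than $k$ replacements of $i_*$ increase the likelihood.

Given $X$ and $\omega\setminus\{i_*\}$, the posterior of $i_*$ is proportional to the likelihood. The list of $k$ slots most likely to contain $i_*$ therefore consists of the $k$ with highest likelihood, and it contains $i_*$ with probability $o(1)$. When $|\hat S|\le k$, the estimate meets the positions of at most $k$ slots. Consequently
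\[
\E\big[\mathbf 1_{|\hat S|\le k}\,|\hat S\cap S|/|S|\big]\to0 .
\]
When $|\hat S|>k$, the false discovery proportion is at least $1-1/\ell$. The average risk is thus at least $1-o(1)$. \qed

\section{Proof of Theorem \ref{th:fast}}

The set $F_i$ produced by (W$'$) belongs to $\mathcal F$ and depends only on the positions in $U_i$. So it suffices to prove \eqref{eq:resid}. The rest of the argument is unchanged.

Call a chunk dirty if one of its internal positions is a change point. The dirty chunks supply at most $M\ell$ rows. The other chunks supply $n'=T-o(T)$ standard normal rows, whose Gram matrix $V$ is independent of the dirty rows. Put
\[
\varrho=\sqrt{\ell/T},\qquad \gamma=p/n',\qquad \bar g=\gamma/(1-\gamma),\qquad\varphi(x)=x/(1+x).
\]
Then $\varphi(\bar g)=\gamma$, and $M\ell\varrho\to0$ because $\theta<1/2$. The probability bounds below fail with probability $O(1/T)$, so whp they hold for all $i$.

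Rotate $\R^p$ so that the means of all dirty rows lie in the first $k\le M\ell$ coordinates. Partition $V$ accordingly, and put $J=[I_k,-V_{12}V_{22}^{-1}]$ and $V_{1\cdot2}=V_{11}-V_{12}V_{22}^{-1}V_{21}$. For any set $B$ of dirty rows, write $Y_B=\Theta_B+Z_B$ as mean plus noise. Let $Z_{B,2}$ be the last $p-k$ columns of $Z_B$. Block inversion gives
\[
\Gamma:=Y_BV^{-1}Y_B^\top=\Gamma_0+\Gamma_1,\qquad
\Gamma_0=Z_{B,2}V_{22}^{-1}Z_{B,2}^\top,\qquad
\Gamma_1=Y_BJ^\top V_{1\cdot2}^{-1}JY_B^\top .
\]
We record three bounds. The first two hold for all $B$ once they hold for the set of all dirty rows.
\begin{itemize}
\item Every entry of $\Gamma_0-\bar gI$ is $O(\varrho)$. This follows from (F2), chi-square concentration and $k=o(\sqrt T)$, using polarization for the off-diagonal entries.
\item $\|Z_BJ^\top\|=o(\sqrt T)$. Indeed $cTI\preceq V\preceq9TI$, so $\|J\|\le C$. Also $J$ has $k$ rows and is independent of $Z_B$, so (F1) applies.
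\item Every row $z$ that contributes to $V$ has $z^\top V^{-1}z\le\gamma+C\varrho$, since this variable has the $\mathrm{Beta}(p/2,(n'-p)/2)$ law.
\end{itemize}

Fix $\delta'>0$. Consider a step of (W$'$) before which only dirty chunks have been deleted, and suppose the set $B$ of remaining dirty rows has $\|\Theta_B\|^2\ge\delta'T$. Since $V_{1\cdot2}\preceq9TI$, the second bound gives $\|\Gamma_1\|\ge\delta'/10$. The first bound gives $\|\Gamma_0-\bar gI\|_F=o(1)$ and $\tr(\Gamma_0-\bar gI)=o(1)$. Since $|\varphi''|\le2$ on $[0,\infty)$, it follows that $\tr\varphi(\Gamma_0)=|B|\gamma+o(1)$.

Adding $\Gamma_1\succeq0$ lowers no eigenvalue, and raises the largest to at least $\bar g+\delta'/10-o(1)$. Therefore
\[
\tr\varphi(\Gamma)\ge|B|\gamma+c(\delta').
\]
The matrix $\varphi(\Gamma)$ is the block of the current $Y(Y^\top Y)^{-1}Y^\top$ indexed by $B$. So some dirty row has diagonal entry at least $\gamma+c(\delta')/(M\ell)$, which exceeds $\gamma+C\varrho$ for large $T$. Every row outside $B$ has diagonal entry at most $\gamma+C\varrho$, because $Y^\top Y\succeq V$. The step thus deletes a dirty chunk.

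After at most $M<\sqrt T$ steps we have $\|\Theta_B\|^2<\delta'T$, and further deletions cannot increase this norm. Its final value is $\|P_{F_i}\mu\|^2$. Since $\delta'$ was arbitrary, \eqref{eq:resid} holds. \qed

\end{document}
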